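# A short proof of local superlinear convergence for the An–Mo–Liu forcing terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An, Mo and Liu adjust the forcing terms of the inexact Newton method by the ratio of actual to predicted reduction. They proved that the method is locally $Q$-superlinearly convergent at a zero of a continuously differentiable mapping where the Jacobian is nonsingular. We give a shorter, self-contained proof under the same assumptions. After an affine change of the unknown, one identity and the triangle inequality control both the new error and the reduction ratio, and one induction finishes the argument. No convergence theorem for inexact Newton methods, mean value theorem or continuity of matrix inversion is used. The proof also shows that, for a sufficiently close initial guess, the forcing term is halved at every step, beginning with the first.

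*MSC:* 65H10

*Keywords:* Inexact Newton method; Forcing terms; Local convergence; Superlinear convergence; Affine invariance

## 1. Introduction

Consider the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:R^n\to R^n$ is continuously differentiable. Throughout, $\|\cdot\|$ denotes an arbitrary norm on $R^n$ and also the induced matrix norm.

When $n$ is large, the linear system for the Newton step is usually solved only approximately. Dembo, Eisenstat and Steihaug [4] formalized this as follows.

**Algorithm 1.1.** (Inexact Newton method [4])

1. Take $x_0\in R^n$.
2. For $k=0,1,2,\ldots$, as long as $F(x_k)\neq0$:

   2.1. Select a *forcing term* $\eta_k\in[0,1)$.

   2.2. Find any step $s_k$ with
   $$\|F(x_k)+F'(x_k)s_k\|\leqslant\eta_k\|F(x_k)\|. \tag{2}$$

   2.3. Set $x_{k+1}=x_k+s_k$.

Many rules for step 2.1 are available. Brown and Saad [2] used $\eta_k=2^{-k}$, and Eisenstat and Walker [7] gave two rules that respond to the observed residuals. An, Mo and Liu [1] based their rule on the *actual* and *predicted reductions* (see also [6])

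$$\mathrm{Ared}=\|F(x)\|-\|F(x+s)\|,\qquad \mathrm{Pred}=\|F(x)\|-\|F(x)+F'(x)s\|.$$

Write $r(x,s)=\mathrm{Ared}/\mathrm{Pred}$ and $r_k=r(x_k,s_k)$. Their rule is

$$\eta_{k+1}=\begin{cases}1-2p_1, & r_k<p_1,\\ \eta_k, & p_1\leqslant r_k<p_2,\\ 0.8\,\eta_k, & p_2\leqslant r_k<p_3,\\ 0.5\,\eta_k, & r_k\geqslant p_3,\end{cases} \tag{3}$$

which is overridden, for $k\geqslant1$, by the safeguard

$$\eta_{k+1}=0.5\,\eta_k\quad\text{if }\ \eta_{k-1},\eta_k>0.1\ \text{ and }\ r_{k-1},r_k<p_1. \tag{4}$$

Their main result is the following.

**Theorem 1.1** (*An et al. [1, Theorem 2.1]*). *Let $F:R^n\to R^n$ be continuously differentiable, with $F(x^*)=0$ and $F'(x^*)$ nonsingular. Let $\eta_0\in(0,1)$, $0<p_1<p_2<p_3<1$ and $p_1<\frac12$. For every $x_0$ close enough to $x^*$, the iterates of Algorithm 1.1 with forcing terms* (3) *and* (4) *converge $Q$-superlinearly to $x^*$.*

As usual, this means that either the iteration stops at $x^*$, or $x_k\to x^*$ and $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$.

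The proof in [1], which is the only one we know, has three stages and imports four results.

1. Convergence is obtained from the local convergence theorem [4, Theorem 2.3].
2. The inequality $r_k\geqslant p_3$ is proved for large $k$. This uses continuity of $F'(x)^{-1}$ and a uniform bound for the Taylor remainder between two variable points [8, 2.3.3 and 3.2.10].
3. Since then $\eta_k\to0$, the rate is obtained from [4, Corollary 3.5].

Direct analyses of other adaptive rules, such as [7] and its extension [9], assume a Lipschitz or Hölder condition on $F'$. They estimate in turn the Taylor remainder, the residual, the step and the new residual, and they work with two nested neighborhoods of $x^*$.

We replace the three stages by a single estimate. In coordinates where $x^*=0$ and $F'(x^*)=I$, the three vectors

$$x+s,\qquad F(x)+F'(x)s,\qquad F(x+s)$$

differ by $o(\|x\|)$ for every inexact Newton step $s$ from $x$. Comparing the first two gives convergence and its rate. Comparing the last two gives $r(x,s)\approx1$.

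Several ingredients are known. The change of coordinates amounts to using the norm $\|F'(x^*)\,\cdot\,\|$ of [4], and the invariance behind it is the affine contravariance studied by Deuflhard [5]. Linearizing at the solution is also an established device; see Cibulka, Dontchev and Kruger [3, Section 6.2] for its use with inexact quasi-Newton iterations. The passage from a bound on the linearization error to a bound on $r_k$ is taken from [1]. Our contribution is to combine these so that none of the four imported results is needed.

Section 2 contains the proof, Section 3 gives an example showing that the rate cannot be improved in general, and Section 4 concludes.

## 2. The new proof

Assume the hypotheses of Theorem 1.1. We first show that one may take

$$x^*=0,\qquad F'(0)=I. \tag{5}$$

Put $A=F'(x^*)$ and $G(z)=F(x^*+A^{-1}z)$, so that $G(0)=0$ and $G'(0)=I$. For $z=A(x-x^*)$ and $\sigma=As$ we have

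$$G(z)=F(x),\qquad G'(z)\sigma=F'(x)s,\qquad G(z+\sigma)=F(x+s).$$

Thus condition (2), the ratios $r_k$ and the forcing terms are the same for $G$ as for $F$. Since $\|A\,\cdot\,\|$ and $\|\cdot\|$ are equivalent norms, local $Q$-superlinear convergence is also unaffected. From now on we write $F,x,s$ for $G,z,\sigma$.

For $t>0$ define

$$\omega(t)=\sup_{0<\|y\|\leqslant t}\max\left\{\frac{\|F(y)-y\|}{\|y\|},\ \|F'(y)-I\|\right\}.$$

The function $\omega$ is nondecreasing. By the definition of $F'(0)$ and the continuity of $F'$ at $0$, $\omega(t)\to0$ as $t\to0$.

**Lemma 2.1.** *Assume* (5). *Let $x\neq0$, $\varepsilon=\omega(\|x\|)$ and $\eta\in[0,1)$, with $\eta+5\varepsilon\leqslant1$. Then $F(x)\ne0$, $F'(x)$ is nonsingular, and every $s$ with $\|F(x)+F'(x)s\|\leqslant\eta\|F(x)\|$ satisfies*

$$\|x+s\|\leqslant(\eta+4\varepsilon)\|x\|,\qquad |r(x,s)-1|\leqslant\frac{5\varepsilon}{1-\eta}. \tag{6}$$

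**Proof.** Since $\varepsilon\leqslant\frac15$, we have $\frac45\|x\|\leqslant\|F(x)\|\leqslant(1+\varepsilon)\|x\|$ and $\|F'(x)v\|\geqslant\frac45\|v\|$ for all $v$. This gives the first two assertions.

Put $u=x+s$ and $\rho=F(x)+F'(x)s$. The identity

$$u-\rho=[x-F(x)]+[I-F'(x)](u-x)$$

yields

$$\|u-\rho\|\leqslant2\varepsilon\|x\|+\varepsilon\|u\|. \tag{7}$$

Also $\|\rho\|\leqslant\eta\|F(x)\|\leqslant(\eta+\varepsilon)\|x\|$, so

$$\|u\|\leqslant(\eta+3\varepsilon)\|x\|+\varepsilon\|u\|. \tag{8}$$

As $\eta+3\varepsilon\leqslant1-\varepsilon$, it follows that $\|u\|\leqslant\|x\|$. Inserting this on the right of (8) proves the first inequality in (6).

Because $\|u\|\leqslant\|x\|$, the definition of $\omega$ gives $\|F(u)-u\|\leqslant\varepsilon\|x\|$. Together with (7), this shows that

$$|\mathrm{Ared}-\mathrm{Pred}|\leqslant\|F(u)-\rho\|\leqslant4\varepsilon\|x\|\leqslant5\varepsilon\|F(x)\|.$$

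Dividing by $\mathrm{Pred}\geqslant(1-\eta)\|F(x)\|>0$ proves the second inequality. □

The lemma leads to an explicit form of Theorem 1.1.

**Theorem 2.1.** *Assume the hypotheses of Theorem 1.1 and the normalization* (5). *Choose $\delta>0$ so small that*

$$5\,\omega(\delta)\leqslant(1-p_3)(1-\eta_0), \tag{9}$$

*and put $q=\eta_0+4\omega(\delta)$, so that $q<1$. If $\|x_0\|\leqslant\delta$, then Algorithm 1.1 with forcing terms* (3) *and* (4) *is well defined and can stop only at $0$. For every choice of steps satisfying* (2), *and for every $k$ that is reached,*

$$\|x_k\|\leqslant q^k\delta,\qquad \eta_k=2^{-k}\eta_0. \tag{10}$$

*If the iteration does not stop, then*

$$\frac{\|x_{k+1}\|}{\|x_k\|}\leqslant2^{-k}\eta_0+4\,\omega(q^k\delta)\longrightarrow0. \tag{11}$$

*In particular, Theorem 1.1 holds.*

**Proof.** Clearly (10) holds for $k=0$. Suppose it holds for some $k$. If $x_k=0$, the iteration stops. Otherwise put $\varepsilon_k=\omega(\|x_k\|)$. Since $\varepsilon_k\leqslant\omega(\delta)$ and $\eta_k\leqslant\eta_0$, (9) gives

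$$5\varepsilon_k\leqslant(1-p_3)(1-\eta_k),$$

so Lemma 2.1 applies. Hence $F(x_k)\neq0$, and steps satisfying (2) exist, the exact Newton step being one. For any such step,

$$\|x_{k+1}\|\leqslant(\eta_k+4\varepsilon_k)\|x_k\|\leqslant q\|x_k\|,\qquad r_k\geqslant1-\frac{5\varepsilon_k}{1-\eta_k}\geqslant p_3.$$

The safeguard (4) is therefore inactive, and (3) gives $\eta_{k+1}=\eta_k/2$. This proves (10) for $k+1$. Finally, (11) follows from $\|x_{k+1}\|\leqslant(\eta_k+4\varepsilon_k)\|x_k\|$ and (10). □

**Remark 2.1.** It is noted in [1] that the forcing terms are halved for all large $k$. By (10), inside the ball given by (9) this happens from the first step, so the rule coincides there with the geometric choice of [2], up to the factor $\eta_0$. This is why $\delta$ does not depend on $p_1$ or $p_2$, and why the first three cases of (3) need no analysis.

**Remark 2.2.** Smoothness enters only through $\omega(t)\to0$. The proof therefore remains valid if $F$ is differentiable near $x^*$ and $F'$ is continuous at the single point $x^*$.

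## 3. An example

Let $F(x)=x$ and $x_0\neq0$, so that $\omega\equiv0$. The steps $s_k=-(1-\eta_k)x_k$ satisfy (2) with equality, and $r_k=1$ for all $k$. Consequently

$$\eta_k=2^{-k}\eta_0,\qquad x_{k+1}=\eta_kx_k,\qquad x_k=\eta_0^{\,k}\,2^{-k(k-1)/2}x_0.$$

Thus the inequality in (11) is an equality. Moreover, for every $p>1$,

$$\frac{\|x_{k+1}\|}{\|x_k\|^p}=2^{-k}\eta_0\,\|x_k\|^{1-p}\longrightarrow\infty.$$

So, if arbitrary steps satisfying (2) are allowed, no $Q$-order greater than one can be guaranteed in Theorem 1.1, even for linear $F$.

## 4. Conclusion

For a continuously differentiable mapping with a nonsingular Jacobian at the solution, local $Q$-superlinear convergence with the An–Mo–Liu forcing terms follows from one elementary estimate and one induction. Once the Jacobian at the solution is normalized to the identity, the new error, the linear residual and the new nonlinear residual agree to first order. This accounts both for the contraction of the error and for the halving of the forcing terms, and it yields the explicit condition (9) on the initial guess and the bound (11) on the rate.
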